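# One Leap per Slice: An Exact Algorithm for Multiobjective Mixed-Integer Programs with Convex Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a decision involves discrete choices and conflicting objectives, one wants to know which discrete choices can be completed to a Pareto optimal decision. These choices index the Pareto slices of a multiobjective mixed-integer program. The Pareto Leap algorithm of de Castro and Wiecek searches for the weak Pareto slices of biobjective problems with the help of a tolerance. We show that, for a compact feasible set with convex slices and any number of objectives, the $K$ weak Pareto slices are identified exactly by $K+1$ single-objective problems, even when slices are tangent or coincide.

Our main result concerns bounded rational quadratic problems that are convex in the continuous variables and have a fixed number of objectives and quadratic constraints. For these, the $K+1$ problems can be taken to be mixed-integer *linear* programs, constructed in time polynomial in $K$ and the input length. The analogous statement holds for Pareto slices. We also prove that deterministic methods restricted to convex scalarizations and tabu constraints can need exponentially many subproblems when $K=1$. Under complexity assumptions, the main result fails without convexity or without a bound on the number of objectives.

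**Keywords:** multiobjective optimization, mixed-integer programming, Pareto slices, tabu constraints, output-sensitive complexity

**MSC Codes:** 90C11, 90C20, 90C29, 90C60

## 1 Introduction

Planning problems often combine discrete decisions, such as which power plants to build, with continuous ones, such as how to operate them. The plan is then judged by several criteria, such as cost and emissions. The resulting model is a multiobjective mixed-integer program (MOMIP). Fixing the integer variables leaves a continuous problem, whose set of outcomes is called a slice. There may be exponentially many slices, of which only a few reach the Pareto set. It is therefore desirable to list those few with an effort governed by their number.

Methods for MOMIPs are either approximate or exact. For nonlinear problems, most are approximate. Branch-and-bound methods [7, 10] and decomposition methods [4, 9, 11] approximate the Pareto set to a prescribed accuracy. By itself, such an approximation does not distinguish a slice that touches the Pareto set from one that narrowly misses it.

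Exact methods are well developed for linear problems; see the survey [14]. Sylva and Crema [19] solve pure integer problems by repeatedly optimizing a weighted sum over the region not dominated by the points already found. Rasmi and Türkay [17] use tabu constraints, which forbid integer assignments already visited. Fallah, Ralphs, and Boland [12] compute the integer parts of efficient solutions of a linear MOMIP with any number of objectives. They describe the known slices by linear programming duality and solve a mixed-integer nonlinear program in each iteration.

The work closest to ours is the Pareto Leap algorithm of de Castro and Wiecek [6], a tabu method for two objectives that are convex in the continuous variables. It alternates a leap to another slice with a test based on an achievement scalarizing function (ASF). They prove that each round produces a weakly efficient point [6, Propositions 3.3 and 3.7]. They also characterize the meeting of two slices by the convergence of two infinite sequences [6, Proposition 3.10]. The algorithm replaces these limits by a tolerance chosen by the user, and no bound on the number of leaps is given. Problems with many integer variables, and problems with more than two objectives, are left for future work.

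This paper makes three contributions. Let $K$ be the number of weak Pareto slices.

1. For a compact feasible set with convex slices and any number of objectives, we give a leap problem that either lands on a new weak Pareto slice or proves that none is left. Hence $K+1$ leaps suffice. This step carries the ideas of [19, 12] over to nonlinear slices.

2. We treat bounded rational quadratic problems that are convex in the continuous variables, with a fixed number of objectives and quadratic constraints. The numbers of variables and linear constraints are arbitrary. Here each leap can be replaced, with no loss of exactness, by an explicit mixed-integer linear program (MILP) of size polynomial in the input length and the number of slices already found. A second construction lists the Pareto slices, as opposed to the weak ones, with one MILP each. It also decides whether given slices share a Pareto point. No constraint qualification, strict convexity, or genericity is assumed.

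3. We prove lower bounds. A deterministic method that sees the problem only through convex scalarizations with tabu constraints can need exponentially many of them when $K=1$. Hardness results show that the MILP solver, the convexity, and the bound on the number of objectives are each needed in the second contribution, unless complexity classes collapse.

To our knowledge, no earlier exact method for this nonlinear class has a number and size of subproblems polynomial in the input length and the number of Pareto slices. There are two limitations. First, we assume convex slices, whereas [6] allows the continuous feasible sets to be nonconvex; Proposition 5.4 gives the reason. Second, our MILPs have coefficients with polynomially many bits and are assumed to be solved exactly. We make no claim about floating-point performance.

Section 2 collects definitions and the tools we need from real algebraic geometry. Section 3 develops the leap problems. Section 4 states the algorithm and the main theorem and works through an example. Section 5 proves the lower bounds, and Section 6 lists open questions.

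## 2 Preliminaries

**Definition 2.1.** For $u,v\in\mathbb R^k$, we write $u\leqq v$ if $u_i\le v_i$ for all $i$. We say that $u$ **dominates** $v$ if moreover $u\ne v$. We say that $u$ **strictly dominates** $v$, written $u<v$, if $u_i<v_i$ for all $i$. A set is **downward closed** if, whenever it contains $v$, it contains every $u\leqq v$.

We denote the all-ones vector by $\mathbf 1$, the unit vectors by $e^i$, and the nonnegative orthant by $\mathbb R^k_{\geqq}$. We put $\Delta_k=\{\lambda\in\mathbb R^k_{\geqq}\mid \mathbf 1^T\lambda=1\}$.

Let $X\subseteq\mathbb R^{n_C}\times\mathbb Z^{n_I}$ be nonempty and compact, and let $f:X\to\mathbb R^p$ be continuous. We consider

$$\min\ f(x,z)\quad\text{s.t.}\quad (x,z)\in X. \tag{MOMIP}$$

The points of $Y=f(X)$ are the **outcomes**.

**Definition 2.2.** For $z\in\mathbb Z^{n_I}$, let

$$X(z)=\{x\mid (x,z)\in X\},\qquad Y(z)=\{f(x,z)\mid x\in X(z)\},\qquad Y^+(z)=Y(z)+\mathbb R^p_{\geqq}.$$

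Let $Z$ be the finite set of all $z$ with $X(z)\neq\emptyset$. For $z\in Z$, we call $Y(z)$ a **slice**. We identify a slice with its assignment $z$, so slices are counted by assignments.

**Definition 2.3.** An outcome is a **Pareto point** if no outcome dominates it, and a **weak Pareto point** if no outcome strictly dominates it. A slice is a **(weak) Pareto slice** if it contains a (weak) Pareto point.

For every outcome $y$ there is a Pareto point $y'\leqq y$, obtained by minimizing $\mathbf 1^Ty'$ over the outcomes $y'\leqq y$. The next definition lets us treat both notions of optimality together.

**Definition 2.4.** Let $D=\{\mathbf 1\}$ or $D=\{e^1,\dots,e^p\}$. For $w\in Z$, put

$$N_D(w)=\{y\in\mathbb R^p\mid y-\theta d\notin Y^+(w)\text{ for all }\theta>0\text{ and }d\in D\}.$$

The term **$D$-Pareto** means weak Pareto for the first choice of $D$, and Pareto for the second.

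For the first choice, $N_D(w)$ consists of the points not strictly dominated by any point of $Y(w)$. For the second, it consists of the points not dominated by any point of $Y(w)$. In both cases it is downward closed. An outcome is $D$-Pareto if and only if it lies in $N_D(w)$ for every $w\in Z$.

A **formula** is a prenex first-order formula over the reals whose atoms are sign conditions on integer polynomials. The **height** of a polynomial or formula is the least $H\ge2$ that bounds all its degrees and the bit lengths of all its coefficients. A real algebraic number is represented by an integer polynomial and a rational isolating interval.

**Theorem 2.5** ([3, Theorems 14.16 and 13.22, and Chapter 10])**.** For each $k$ there is a constant $c$ such that the following hold for every formula $\Phi$ of height at most $H$ with at most $k$ variables, free or quantified.

i. $\Phi$ is equivalent to a quantifier-free formula of height at most $H^c$, regardless of how many polynomials occur in $\Phi$. This formula can be computed in time polynomial in $H$ and the length of $\Phi$.

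ii. In time polynomial in the same quantities, one can decide whether $\Phi$ defines a nonempty set and, if so, compute a point of it with real algebraic coordinates.

iii. Two distinct real numbers, each a root of a nonzero univariate integer polynomial of height at most $H$, differ by at least $2^{-H^c}$.

## 3 Theoretical Results

Let $S\subseteq Z$ be the set of slices found so far. A new slice is found in two phases. The first phase leaps to any point $y$ of the target region

$$T_D(S)=\Big(\bigcup_{z\in Z\setminus S}Y^+(z)\Big)\cap\bigcap_{w\in S}N_D(w).$$

The second phase drops from $y$ by solving

$$\min_{y',z'}\ \mathbf 1^Ty'\quad\text{s.t.}\quad y'\leqq y,\quad y'\in Y^+(z'),\quad z'\in Z\setminus S. \tag{DROP$(S,y)$}$$

Unlike the leap in [6], which is constrained by one reference point, the first phase is constrained by entire slices.

**Proposition 3.1.** Let $S\subseteq Z$.

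i. If $y\in T_D(S)$, then (DROP$(S,y)$) has an optimal solution. For every optimal solution $(\hat y,\hat z)$, the point $\hat y$ is a $D$-Pareto point in $Y(\hat z)$.

ii. $T_D(S)$ is empty if and only if $S$ contains every $D$-Pareto slice.

*Proof.* i. The feasible set is nonempty and compact. An outcome of a slice outside $S$ that dominated $\hat y$ would be feasible and have a smaller objective value. Hence $\hat y\in Y(\hat z)$, and $\hat y\in N_D(w)$ for all $w\in Z\setminus S$. For $w\in S$ we have $\hat y\leqq y\in N_D(w)$, so again $\hat y\in N_D(w)$.

ii. A $D$-Pareto point on a slice outside $S$ lies in $T_D(S)$. The converse follows from part i. □

The difficulty lies in the condition $y\in N_D(w)$, which quantifies over a whole slice. Convexity allows us to certify it.

**Assumption 3.2.** The slices are convex, in the sense that $Y^+(z)$ is convex for every $z\in Z$.

This holds whenever the sets $X(z)$ and the functions $f_i(\cdot,z)$ are convex. Let $h_w(\lambda)=\min_{y\in Y(w)}\lambda^Ty$ be the optimal value of the weighted-sum problem on slice $w$. For weak Pareto slices, the two phases merge into the following problem.

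$$
\begin{aligned}
\min_{x,z,\lambda}\quad&\mathbf 1^Tf(x,z)\\
\text{s.t.}\quad&(x,z)\in X,\quad z\notin S,\\
&(\lambda^w)^Tf(x,z)\le h_w(\lambda^w),\quad \lambda^w\in\Delta_p\qquad(w\in S).
\end{aligned}\tag{LEAP$(S)$}
$$

**Proposition 3.3.** Let Assumption 3.2 hold. If $S$ contains every weak Pareto slice, then (LEAP$(S)$) is infeasible. Otherwise it has an optimal solution, and every optimal solution gives a weak Pareto point on a slice outside $S$.

*Proof.* Let $D=\{\mathbf 1\}$. We have $y\in N_D(w)$ if and only if the open convex set $\{u\mid u<y\}$ misses $Y^+(w)$. In that case a separating hyperplane has a nonnegative normal, which gives $\lambda\in\Delta_p$ with $\lambda^Ty\le h_w(\lambda)$. Conversely, such a $\lambda$ excludes any $u\in Y^+(w)$ with $u<y$.

Thus $(x,z)\in X$ extends to a feasible point if and only if $z\notin S$ and $f(x,z)\in N_D(w)$ for all $w\in S$. These sets are downward closed, so the problem is feasible if and only if $T_D(S)\ne\emptyset$. Its feasible set is compact because each $h_w$ is continuous.

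Let $(\hat x,\hat z)$ be optimal and put $\hat y=f(\hat x,\hat z)$. Every outcome $y'\leqq\hat y$ of a slice outside $S$ also comes from a feasible point. Hence $(\hat y,\hat z)$ solves (DROP$(S,\hat y)$), and Proposition 3.1 applies. □

**Remark 3.4.** Suppose $X(w)=\{x\mid g(x,w)\leqq0\}$, where $f$ and $g$ are convex and differentiable in $x$ and Slater's condition holds. By Wolfe duality [21], $\lambda^Ty\le h_w(\lambda)$ holds if and only if there are $\xi$ and $\mu\geqq0$ with

$$\nabla_x(\lambda^Tf+\mu^Tg)(\xi,w)=0,\qquad \lambda^Ty\le(\lambda^Tf+\mu^Tg)(\xi,w).$$

Then (LEAP$(S)$) is an ordinary, though nonconvex, mixed-integer nonlinear program.

We now turn to quadratic data, for which a linear solver is enough.

**Assumption 3.5.** The feasible set is

$$X=\{(x,z)\in\mathbb R^{n_C}\times\mathbb Z^{n_I}\mid Ax+Bz\leqq b,\ g_j(x,z)\le0\text{ for }j=1,\dots,m\}.$$

All data are rational. The functions $f_i$ and $g_j$ are polynomials of degree at most two and are convex in $x$. The linear constraints include bounds confining every variable to $[-R,R]$ for a positive integer $R$.

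Let $L$ be the encoding length of the instance. Throughout Sections 3 and 4, the number $q=p+m$ is fixed whenever Assumption 3.5 is used, and polynomial bounds may depend on it. Write $F=(f,g)$ and

$$F_i(x,z)=\tfrac12x^TQ_ix+c_i(z)^Tx+r_i(z),\qquad i=1,\dots,q,$$

where each $Q_i$ is positive semidefinite. For $z\in\bar Z=\{-R,\dots,R\}^{n_I}$, put

$$b(z)=b-Bz,\qquad P(z)=\{x\mid Ax\leqq b(z)\},\qquad U(z)=\{F(x,z)\mid x\in P(z)\}+\mathbb R^q_{\geqq}.$$

The set $U(z)$ is closed and convex, and $y\in Y^+(z)$ if and only if $(y,0)\in U(z)$.

Theorem 2.5 does not apply directly to $U(z)$, since $n_C$ is unbounded. Instead we cover *both* $U(z)$ and its complement by sets with short descriptions. We use active sets as certificates, as in the proofs that quadratic programming is in NP [20, 8]. We express $x$ through a fixed number of multipliers, as in the work of Grigoriev and Pasechnik on quadratic maps [13].

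A **basis** is a set $J$ of linearly independent rows of $A$, possibly empty. For $z\in\bar Z$ and $\lambda\in\mathbb R^q_{\geqq}$, consider the system

$$\Big(I+\sum_i\lambda_iQ_i\Big)x+A_J^T\mu=-\sum_i\lambda_ic_i(z),\qquad A_Jx=b_J(z). \tag{1}$$

The matrix $I+\sum_i\lambda_iQ_i$ is positive definite and $A_J$ has full row rank. Hence (1) has a unique solution $(x_J(\lambda),\mu_J(\lambda))$, whose dependence on $z$ we suppress. With $\rho=n_CR^2/2$, define

$$
\begin{aligned}
V(z,J)&=\{\lambda\geqq0\mid Ax_J(\lambda)\leqq b(z),\ \mu_J(\lambda)\geqq0\},\\
\operatorname{In}(z,J)&=\{u\in\mathbb R^q\mid\forall\theta>0\ \exists\lambda\in V(z,J):\ F(x_J(\lambda),z)\leqq u+\theta\mathbf 1\},\\
\operatorname{Out}(z,J)&=\{u\in\mathbb R^q\mid\exists\lambda\in V(z,J):\ \lambda^Tu+\rho<\lambda^TF(x_J(\lambda),z)\}.
\end{aligned}
$$

Observe that $\operatorname{In}(z,J)$ is closed and $\operatorname{Out}(z,J)$ is downward closed.

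**Lemma 3.6.** Let Assumption 3.5 hold and let $z\in\bar Z$.

i. $U(z)=\bigcup_J\operatorname{In}(z,J)$.

ii. If $P(z)\ne\emptyset$, then $\mathbb R^q\setminus U(z)=\bigcup_J\operatorname{Out}(z,J)$.

iii. Given $z$ and $J$, quantifier-free formulas for $\operatorname{In}(z,J)$ and $\operatorname{Out}(z,J)$, of height polynomial in $L$, can be computed in time polynomial in $L$.

*Proof.* If $P(z)=\emptyset$, both sides in part i are empty. So assume $P(z)\neq\emptyset$ for parts i and ii.

For $\lambda\geqq0$, let $x(\lambda)$ be the unique minimizer of $\lambda^TF(x,z)+\frac12\|x\|^2$ over $P(z)$. The constraints are linear, so the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient. By sufficiency, $x_J(\lambda)=x(\lambda)$ whenever $\lambda\in V(z,J)$. By Carathéodory's theorem for cones, the KKT multipliers can be supported on linearly independent active rows. Hence every $\lambda\geqq0$ belongs to some $V(z,J)$.

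i. Since $x(\lambda)\in P(z)$ and $U(z)$ is closed, we have $\operatorname{In}(z,J)\subseteq U(z)$. Conversely, let $u\in U(z)$ and $\theta>0$, and consider the convex program

$$\min\{\tfrac12\|x\|^2\mid x\in P(z),\ F(x,z)\leqq u+\theta\mathbf 1\}.$$

Some point of $P(z)$ satisfies the last $q$ constraints strictly. Therefore these constraints have a Lagrange multiplier $\lambda\geqq0$, and the optimal solution equals $x(\lambda)$. Thus $F(x_J(\lambda),z)\leqq u+\theta\mathbf 1$ for some basis $J$ with $\lambda\in V(z,J)$. There are finitely many bases, so one of them serves for arbitrarily small $\theta$, and hence for all $\theta>0$.

ii. Let $u\in\operatorname{Out}(z,J)$, with witness $\lambda$. For $x\in P(z)$, the definition of $x(\lambda)$ gives

$$\lambda^TF(x,z)\ge\lambda^TF(x(\lambda),z)-\tfrac12\|x\|^2\ge\lambda^TF(x(\lambda),z)-\rho>\lambda^Tu.$$

Hence $u\notin U(z)$. Conversely, if $u\notin U(z)$, strict separation gives $\lambda\geqq0$ with $\lambda^Tu<\min_{x\in P(z)}\lambda^TF(x,z)$. Scale $\lambda$ until the difference exceeds $\rho$, and then choose $J$ with $\lambda\in V(z,J)$. This gives $u\in\operatorname{Out}(z,J)$.

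iii. By Cramer's rule, the entries of $x_J(\lambda)$ and $\mu_J(\lambda)$ are quotients of determinants of order at most $2n_C$ whose entries are affine in $\lambda$. These determinants are polynomials in $q$ variables of degree at most $2n_C$, so they can be computed by interpolation in polynomial time. The common denominator does not vanish for $\lambda\geqq0$. Multiplying the inequalities by its square and clearing rational denominators gives formulas of polynomial length and height in at most $2q+1$ variables. Now apply Theorem 2.5 i. □

There may be exponentially many bases and assignments. However, the height bound in Theorem 2.5 does not depend on the number of polynomials, and this yields tolerances that cause no error. Let $M$ be an integer of polynomial bit length that bounds every $|f_i|$ on $[-R,R]^{n_C+n_I}$.

**Proposition 3.7.** There are integer polynomials $N_1,N_2$, depending only on $q$, with the following property. Under Assumption 3.5, the numbers $\gamma=2^{-N_1(L)}\le1$ and $\varepsilon=2^{-N_2(L)}$ satisfy:

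i. If $z\in Z$ is not a weak Pareto slice, then for every $y\in Y(z)$ there is a Pareto point $y'\leqq y-2\gamma\mathbf 1$.

ii. For all $z\in\bar Z$ and $y\in[-M-1,M+1]^p$,

$$(y,0)+2\varepsilon\mathbf 1\in U(z)\quad\Longrightarrow\quad y+\tfrac\gamma2\mathbf 1\in Y^+(z). \tag{2}$$

*Proof.* By Lemma 3.6, each $U(z)$, and hence each $Y^+(z)$, is defined by a quantifier-free formula of polynomial height, namely a disjunction over all bases.

i. The function $\psi(y)=\max_{y'\in Y}\min_i(y_i-y'_i)$ is continuous and nondecreasing. It is positive on $Y(z)$, so it has a minimum $\delta>0$ there. The interval $(-\infty,\delta]$ is the set of all $\tau$ such that

$$\forall y:\quad y\in Y^+(z)\ \Longrightarrow\ \bigvee_{w\in Z}\big(y-\tau\mathbf 1\in Y^+(w)\big).$$

This formula has $p+1$ variables and polynomial height. By Theorem 2.5 i, the interval has a quantifier-free description of polynomial height. Its endpoint $\delta$ must be a root of a nonzero polynomial in that description. Theorem 2.5 iii, applied to $\delta$ and $0$, gives $\delta\ge2\gamma$ for a suitable $N_1$. Thus every $y\in Y(z)$ has an outcome, and hence a Pareto point, $y'\leqq y-2\gamma\mathbf 1$.

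ii. Fix $z$, and let $E$ be the set of all $\varepsilon\ge0$ for which (2) holds throughout the cube. It is an interval containing $0$.

We claim that $E$ contains a positive number. Otherwise there are $\varepsilon_k\to0$ and counterexamples $y^k$, which we may assume converge to some $y$. Since $U(z)$ is closed, $y\in Y^+(z)$. Then $y^k+\frac\gamma2\mathbf 1\in Y^+(z)$ for large $k$, a contradiction.

Since $\gamma$ and $M$ have polynomial bit length, $E$ is defined by a formula of polynomial height in $p+1$ variables. As in part i, either $E$ is unbounded or its right endpoint exceeds $2^{-N_2(L)}$, for a suitable $N_2$ independent of $z$. □

We use these tolerances in the following version of the leap problem. Its variables are $x$, the integer vector $z$, and $y\in[-M,M]^p$, together with $\lambda^w\in\Delta_q$, $\xi^w\in[-R,R]^{n_C}$, and $\mu^w\geqq0$ for each $w\in S$. Constraints (5) and (6) are imposed for each $w\in S$.

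$$
\begin{aligned}
\min\quad&\mathbf 1^Ty\\
\text{s.t.}\quad&Ax+Bz\leqq b,\quad z\notin S,&&(3)\\
&F(x,z)\leqq(y,0),&&(4)\\
&\textstyle\sum_i\lambda_i^w\big(Q_i\xi^w+c_i(w)\big)+A^T\mu^w=0,&&(5)\\
&\textstyle(\lambda^w)^T(y-\gamma\mathbf 1,0)+2\varepsilon\le\sum_i\lambda^w_i\big(r_i(w)-\tfrac12(\xi^w)^TQ_i\xi^w\big)-b(w)^T\mu^w.&&(6)
\end{aligned}
$$

The condition $z\notin S$ is expressed by one linear tabu constraint for each $w\in S$, written in the binary digits of $z+R\mathbf 1$.

Every nonlinear term is a product of two or three bounded variables. We relax products by the standard binary expansion; see, e.g., [5]. After rescaling, consider a product $\alpha\beta$ with $\alpha,\beta\in[0,1]$. Write $\alpha=\sum_{k=1}^N2^{-k}a_k+\alpha_0$, where the $a_k$ are binary and $0\le\alpha_0\le2^{-N}$. Replace $\alpha\beta$ by $\sum_{k=1}^N2^{-k}\pi_k+\pi_0$, where

$$0\le\pi_0\le2^{-N},\qquad \max\{0,a_k+\beta-1\}\le\pi_k\le\min\{a_k,\beta\}.$$

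These linear inequalities force $\pi_k=a_k\beta$. The replacement lies in $[0,1]$, can equal $\alpha\beta$, and never differs from it by more than $2^{-N}$. A triple product is treated in two steps.

Choose $N$, polynomial in $L$, so that each scalar constraint in (4)–(6) can be violated by at most $\varepsilon'=\varepsilon/(n_CR+1)$. We call the resulting relaxation (MILP$(S)$). Its size is at most $|S|+1$ times a polynomial in $L$.

**Proposition 3.8.** Let Assumption 3.5 hold. If $S\subseteq Z$ contains every weak Pareto slice, then (MILP$(S)$) is infeasible. Otherwise it has an optimal solution, and the $z$-part of every optimal solution is a weak Pareto slice outside $S$.

*Proof.* We proceed in three steps.

*Step 1. Every weak Pareto point $y=f(x,z)$ with $(x,z)\in X$ and $z\notin S$ extends to a feasible solution.* Constraints (3) and (4) hold. Let $w\in S$. Since $y-\frac\gamma2\mathbf 1\notin Y^+(w)$, implication (2) applied at $y-\gamma\mathbf 1$ shows that $(y-\gamma\mathbf 1,0)+2\varepsilon\mathbf 1\notin U(w)$. Separation gives $\lambda^w\in\Delta_q$ with

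$$(\lambda^w)^T(y-\gamma\mathbf 1,0)+2\varepsilon<\min_{x'\in P(w)}(\lambda^w)^TF(x',w).$$

Let $\xi^w$ attain this minimum, and let $\mu^w$ be its KKT multiplier. Then (5) holds. Multiplying (5) by $\xi^w$ and using $(\mu^w)^TA\xi^w=b(w)^T\mu^w$ shows that the right side of (6) equals the minimum. So (6) holds as well.

*Step 2. Every feasible solution satisfies*

$$y+\tfrac\gamma2\mathbf 1\in Y^+(z),\qquad y-\gamma\mathbf 1\notin Y^+(w)\quad(w\in S). \tag{7}$$

We have $x\in P(z)$ and $F(x,z)\leqq(y,0)+\varepsilon'\mathbf 1$, so (2) gives the first claim. For the second, fix $w\in S$ and drop the superscript $w$. Let $x'\in P(w)$. By convexity, $\frac12x'^TQ_ix'\ge\xi^TQ_ix'-\frac12\xi^TQ_i\xi$. Using (5) and (6), each up to $\varepsilon'$, we obtain

$$
\begin{aligned}
\lambda^TF(x',w)&\ge\Big(\sum_i\lambda_i(Q_i\xi+c_i(w))\Big)^Tx'+\sum_i\lambda_i\big(r_i(w)-\tfrac12\xi^TQ_i\xi\big)\\
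&\ge-b(w)^T\mu-n_CR\,\varepsilon'+\sum_i\lambda_i\big(r_i(w)-\tfrac12\xi^TQ_i\xi\big)\\
&\ge\lambda^T(y-\gamma\mathbf 1,0)+\varepsilon.
\end{aligned}
$$

Hence $(y-\gamma\mathbf 1,0)\notin U(w)$.

*Step 3. Optimal solutions give weak Pareto slices.* If the MILP is feasible, it has an optimal solution, since its data are rational and its objective is bounded. Let $\hat y,\hat z$ belong to such a solution. By (7), there is an outcome $y^\circ\in Y(\hat z)$ with $y^\circ\leqq\hat y+\frac\gamma2\mathbf 1$. In particular, $\hat z\in Z\setminus S$.

Suppose that $\hat z$ is not a weak Pareto slice. Proposition 3.7 i gives a Pareto point

$$y'\leqq y^\circ-2\gamma\mathbf 1\leqq\hat y-\tfrac32\gamma\mathbf 1.$$

By (7), $y'$ lies on no slice in $S$. By Step 1 it extends to a feasible solution, and $\mathbf 1^Ty'<\mathbf 1^T\hat y$. This contradicts optimality.

Thus feasibility implies that a weak Pareto slice lies outside $S$, and Step 1 gives the converse. □

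This argument does not extend to Pareto slices. The Pareto set need not be closed, and a slice that is not a Pareto slice may have distance zero from it. We therefore let the MILP search directly for the bases of Lemma 3.6.

**Proposition 3.9.** Let Assumption 3.5 hold, let $S\subseteq Z$, and let $D$ be either set of Definition 2.4. In time polynomial in $L$ and $|S|$, one can construct a binary linear program (BLP$_D(S)$) that is infeasible if and only if $S$ contains every $D$-Pareto slice. From any optimal solution one can compute, in polynomial time, a slice $\hat z\notin S$ and a $D$-Pareto point of $Y(\hat z)$ with real algebraic coordinates.

*Proof.* For $w\in S$, $d\in D$, and a basis $J$, put

$$G(w,d,J)=\{y\mid\forall\theta>0:\ (y-\theta d,0)\in\operatorname{Out}(w,J)\}.$$

We claim that

$$N_D(w)=\bigcap_{d\in D}\bigcup_JG(w,d,J). \tag{8}$$

The inclusion $\supseteq$ follows from Lemma 3.6 ii. Conversely, let $y\in N_D(w)$ and $d\in D$. By the same lemma, each point $(y-\theta d,0)$ with $\theta>0$ lies in some $\operatorname{Out}(w,J)$. One basis serves for arbitrarily small $\theta$. Since $\operatorname{Out}(w,J)$ is downward closed, that basis serves for every $\theta>0$. This proves (8).

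A *leap certificate* $\kappa$ consists of an assignment $z\in\bar Z\setminus S$, a basis $J$, and bases $J_{w,d}$ for $w\in S$ and $d\in D$, such that the set

$$E(\kappa)=\{y\mid(y,0)\in\operatorname{In}(z,J)\}\cap\bigcap_{w\in S,\ d\in D}G(w,d,J_{w,d})$$

is nonempty. By Lemma 3.6 i and (8), $T_D(S)$ is the union of the sets $E(\kappa)$.

We eliminate the quantifiers from each set in this intersection *separately*. This describes $E(\kappa)$ by a formula of polynomial length and height in only $p$ variables. By Theorem 2.5 ii, a deterministic polynomial-time procedure checks whether $\kappa$ is a leap certificate and, if so, computes an algebraic point $y(\kappa)\in E(\kappa)$.

A *full certificate* is a triple $(\kappa,z',J')$, where $\kappa$ is a leap certificate, $z'\in\bar Z\setminus S$, and $J'$ is a basis, such that the compact set

$$\{y'\mid y'\leqq y(\kappa),\ (y',0)\in\operatorname{In}(z',J')\}$$

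is nonempty. Its *value* $v$ is the minimum of $\mathbf 1^Ty'$ over this set. Every leap certificate extends to a full one by taking $(z',J')=(z,J)$.

This set, its minimizers, and $v$ are defined by formulas with a bounded number of variables. By Theorem 2.5, one can check a full certificate and compute $v$ and a minimizer in polynomial time. In particular, all values are roots of polynomials whose height is polynomial in $L$ and $|S|$. By Theorem 2.5 iii, distinct values differ by at least $2^{-N'}$ for a polynomially bounded $N'$. Consequently, the nonnegative integer score $\lfloor2^{N'}(v+pM)\rfloor$ is computable in polynomial time and orders the full certificates exactly as $v$ does.

A polynomial-time procedure can be converted in polynomial time into a circuit of NAND gates [2, Chapter 6]. Apply this to the procedure that checks a full certificate and outputs its score. A gate with binary inputs $a,a'$ and binary output $o$ is described by

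$$o\ge1-a,\qquad o\ge1-a',\qquad o\le2-a-a'.$$

Require the circuit to accept, and minimize the score, which is linear in the output bits. This is (BLP$_D(S)$). It is feasible if and only if $T_D(S)\ne\emptyset$, so the first claim follows from Proposition 3.1 ii.

Let $(\kappa,z',J')$ be optimal, with minimizer $y'$. Its value is least, in particular, among the full certificates with the same $\kappa$. By Lemma 3.6 i, $(y',z')$ therefore solves (DROP$(S,y(\kappa))$). Proposition 3.1 i completes the proof. □

The same certificates give a finite test for slices to meet in the Pareto set.

**Corollary 3.10.** Let Assumption 3.5 hold, and let the set $S$ of all Pareto slices be given. For any nonempty $Z'\subseteq S$, one binary linear program, constructed in time polynomial in $L$ and $|S|$, decides whether the slices in $Z'$ have a common Pareto point. If they do, such a point can be computed from a solution in polynomial time.

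*Proof.* Take $D=\{e^1,\dots,e^p\}$. A point of $\bigcap_{w\in S}N_D(w)$ is dominated by no Pareto point, and hence by no outcome. If it also lies in $Y^+(z)$, it is therefore a Pareto point of $Y(z)$. So the common Pareto points form the set

$$\bigcap_{z\in Z'}Y^+(z)\cap\bigcap_{w\in S}N_D(w).$$

Use as a certificate one basis for each $z\in Z'$ and one for each pair $(w,d)$. It is checked and encoded as in the preceding proof. □

**Remark 3.11.** Proposition 3.9 also holds without convexity if $p$ and $n_C$ are fixed, the variables have explicit bounds, and the objectives and constraints are rational polynomials of fixed degree. The number of constraints may then be arbitrary. Indeed, Theorem 2.5 describes $Y^+(z)$ and its complement directly, and these sets take the place of $\operatorname{In}$ and $\operatorname{Out}$ in the proof.

## 4 The Exact Leap Algorithm

The algorithm takes as its subproblem any one of (LEAP$(S)$), (MILP$(S)$), and (BLP$_D(S)$). The user supplies no tolerance.

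**Algorithm 1** Exact Leap.

1. Set $S=\emptyset$.
2. Construct and solve the subproblem for $S$.
3. If it is infeasible, **return** $S$.
4. Otherwise, obtain a slice $\hat z$ from an optimal solution, add $\hat z$ to $S$, and go to Step 2.

**Theorem 4.1.** Let (MOMIP) have $K$ weak Pareto slices and $K^*$ Pareto slices.

i. Under Assumption 3.2, for any number of objectives, Algorithm 1 with (LEAP$(S)$) returns exactly the weak Pareto slices after $K+1$ subproblems.

ii. Under Assumption 3.5, with $p+m$ fixed, Algorithm 1 with (MILP$(S)$) returns exactly the weak Pareto slices after $K+1$ MILPs. The $k$th MILP has size $kL^{O(1)}$, and all remaining work takes time polynomial in $L$ and $K$.

iii. Under Assumption 3.5, with $p+m$ fixed, Algorithm 1 with (BLP$_D(S)$) and $D=\{e^1,\dots,e^p\}$ returns exactly the Pareto slices after $K^*+1$ binary linear programs. It also computes an exact Pareto point on each slice. The sizes of these programs and the remaining running time are polynomial in $L$ and $K^*$. With $D=\{\mathbf 1\}$, the same holds for weak Pareto slices and points, with $K$ in place of $K^*$.

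*Proof.* Apply Proposition 3.3, 3.8, or 3.9, respectively. While a slice of the required kind is missing from $S$, the subproblem is feasible and Step 4 adds a missing slice of that kind. Once none is missing, the subproblem is infeasible. This proves exactness and the number of subproblems. Since $|S|=k-1$ in the $k$th iteration, the bounds on size and time follow from the constructions in Section 3. □

### 4.1 Example

Let $\eta\ge0$, and consider the biobjective problem with the two convex slices

$$
\begin{aligned}
Y(0)&=\{(-x,\ x^2)\mid0\le x\le3\},\\
Y(1)&=\{(-x,\ x^2+(x-1)^2+\eta)\mid0\le x\le2\}.
\end{aligned}
$$

If $\eta>0$, every point of slice $1$ is strictly dominated. If $\eta=0$, the slices are tangent at $(-1,1)$, which is the only weak Pareto point of slice $1$. We run Algorithm 1 with (LEAP$(S)$), writing $k$ for the iteration.

$k=1$: The minimum of $f_1+f_2$ is $-\frac14$ on slice $0$ and $-\frac18+\eta$ on slice $1$. Hence $S=\{0\}$.

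$k=2$: Take $\lambda$ proportional to $(2a,1)$ with $0\le a\le3$. The minimum of $2af_1+f_2$ on slice $0$ is $-a^2$, so the leap constraint becomes

$$(x-a)^2+(x-1)^2+\eta\le0.$$

For all other weights, the weighted sum on slice $0$ strictly decreases on $[0,3]$, so the constraint fails for $x\le2$. If $\eta>0$, the problem is infeasible and the algorithm returns $\{0\}$. If $\eta=0$, it finds $x=a=1$ and sets $S=\{0,1\}$.

$k=3$: If $\eta=0$, no assignment remains, and the algorithm returns $\{0,1\}$.

For comparison, consider the leap and test of [6] when $\eta=0$. They start at $x^*=3$ on slice $0$. From any $x^*>1$, the leap reaches slice $1$ at some $\hat x\in(1,x^*)$. That point is strictly dominated, so the test returns to slice $0$ at some $x'>\hat x>1$. The point of tangency is never reached, and only the tolerance can end the alternation.

## 5 Lower Bounds

We first show that rearranging the subproblems of [6] cannot give Theorem 4.1.

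**Definition 5.1.** An **outcome-space subproblem** has the form

$$\min\{\sigma(f(x,z))\mid(x,z)\in X,\ z\in Z',\ f(x,z)\in C\}.$$

Here $Z'$ is any set of assignments, $C\subseteq\mathbb R^p$ is closed and convex, and $\sigma$ is continuous and quasiconvex. The solver returns an optimal solution and its outcome, or reports infeasibility.

This class contains weighted-sum and $\varepsilon$-constraint problems with arbitrary tabu constraints. It contains the leap problem of [6]. It also contains their test for every quasiconvex ASF, including the one used in their example.

**Proposition 5.2.** For each $n\ge1$, there is a family of instances satisfying Assumption 3.5, with $p=2$, $m=0$, $n+1$ binary variables, and $L$ polynomial in $n$, that has the following property. Suppose a deterministic algorithm learns about the instance only through outcome-space subproblems. If it lists the (weak) Pareto slices correctly on this family, for all valid solver answers, then it solves at least $2^{n-1}$ subproblems on an instance with $K=1$.

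*Proof.* Take binary variables $z_0,\dots,z_n$ and continuous variables $\tau\in[0,2^n+1]$ and $\theta\ge0$. Put $k(z)=1+\sum_{i=1}^n2^{i-1}z_i$ and $f=(-\tau,\tau^2+\theta)$. Impose

$$z_i\le1-z_0\quad(i\ge1),\qquad|\tau-k(z)|\le(2^n+1)z_0,\qquad2\theta\le1-z_0.$$

Instance $I_0$ has the further constraint $2\theta\ge1-z_0$. Its slices are the parabola $\{(-\tau,\tau^2)\}$ and the single points $a^k=(-k,k^2+\frac12)$ for $1\le k\le2^n$. Each $a^k$ is strictly dominated, so $K=1$.

For $1\le j\le2^n$, let $j_1,\dots,j_n$ be the binary digits of $j-1$. Instance $I_j$ has instead the constraints $2\theta\ge|z_i-j_i|-z_0$ for $i\ge1$. These are linear because $z_i$ is binary and $j_i$ is a constant. The only change from $I_0$ is that the slice $\{a^j\}$ grows into the segment $\Sigma_j$ from $a^j$ to $(-j,j^2)$, which is a Pareto slice.

Consider a subproblem solved on $I_0$. Let $\sigma^*$ be its optimal value, with $\sigma^*=\infty$ if it is infeasible. The set $G=\{y\in C\mid\sigma(y)<\sigma^*\}$ is convex. Call $j$ *affected* if the assignment of $a^j$ is in $Z'$ and $G$ meets $\Sigma_j$. If $j$ is not affected, the solver's answer is also valid for $I_j$.

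Suppose that $j<k<l$ are all affected. The chord between a point of $G\cap\Sigma_j$ and a point of $G\cap\Sigma_l$ lies in $G$. At first coordinate $-k$, its second coordinate is at least

$$k^2+(k-j)(l-k)\ge k^2+1.$$

Since $G$ also meets $\Sigma_k$, convexity gives $a^k\in G$. This contradicts the definition of $\sigma^*$. Hence each subproblem affects at most two indices.

If the algorithm stops on $I_0$ after fewer than $2^{n-1}$ subproblems, some $j$ is never affected. The same run is then valid on $I_j$, where its output is wrong. □

Algorithm 1 solves two MILPs on $I_0$. We now examine the hypotheses of Theorem 4.1. We use a polytope whose projection touches a parabola only at points that encode binary vectors. Constructions of this kind are due to Pardalos and Vavasis [16] and Matsui [15].

**Lemma 5.3.** Let $t(u)=\sum_{k=0}^{n-1}4^ku_k$. In time polynomial in $n$, one can construct a polytope $\Pi_n$ of points $(u,\omega)$, with $u\in[0,1]^n$, and a linear function $s$ such that $s(u,\omega)\ge t(u)^2$ on $\Pi_n$. For a given $u$, equality holds for some $(u,\omega)\in\Pi_n$ if and only if $u$ is binary.

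*Proof.* Put $a_k=\sum_{j<k}4^ju_j\in[0,4^k/3]$. Then $t(u)^2=\sum_k(16^ku_k^2+2\cdot4^ku_ka_k)$. Define $\Pi_n$ by

$$0\le u_k\le1,\qquad0\le\omega_k\le4^k,\qquad\omega_k\ge a_k-(1-u_k)4^k/3,$$

and let $s=\sum_k(16^ku_k+2\cdot4^k\omega_k)$. On $\Pi_n$,

$$u_ka_k-\omega_k\le\min\{u_ka_k,\ (1-u_k)(4^k/3-a_k)\}\le u_k(1-u_k)4^k/3.$$

The last step averages the two terms with weights $1-u_k$ and $u_k$. Therefore

$$s-t(u)^2\ge\tfrac13\sum_k16^ku_k(1-u_k).$$

For binary $u$, the choice $\omega_k=u_ka_k$ is feasible and gives $s=t(u)^2$. □

Below, $\exists\mathbb R$ denotes the class of problems reducible in polynomial time to the existential theory of the reals.

**Proposition 5.4.** Deciding whether a given assignment is a weak Pareto slice is

i. NP-hard under Assumption 3.5, with $p=2$, $m=0$, and at most two slices;

ii. $\Sigma_2^{\mathrm P}$-hard with $p=2$, $m=1$, and at most three slices, if Assumption 3.5 is weakened only by allowing the Hessian of $g_1$ one negative eigenvalue;

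iii. $\Sigma_2^{\mathrm P}$-hard under Assumption 3.5, with $p=2$, $m=0$, and no bound on the number of slices;

iv. $\exists\mathbb R$-hard under Assumption 3.5, with $m=0$ and at most $p$ slices, when $p$ is part of the input.

Parts i–iii also hold for Pareto slices.

*Proof.* We specify instances piece by piece. Suppose we are given polytopes $\{x^k\mid A_kx^k\leqq b^k\}$ with explicit bounds, and quadratic maps $f^k$. Introduce binary variables $z_k$ with $\sum_kz_k=1$, impose $A_kx^k\leqq z_kb^k$, and put

$$f=\sum_k\big(f^k(x^k)-(1-z_k)f^k(0)\big).$$

Since $z_k=0$ forces $x^k=0$, the slices are the images of the nonempty polytopes. Convexity in the continuous variables is preserved.

i. We reduce from the feasibility of a system $Cu\leqq e$ in binary variables. Piece $0$ is the parabola $\{(-\tau,\tau^2)\mid0\le\tau\le4^n\}$. Piece $1$ is the image of $\Pi_n\cap\{Cu\leqq e\}$ under $(-t,s)$. An outcome of piece $1$ with $s>t^2$ is strictly dominated by the parabola, and one with $s=t^2$ is a Pareto point. By Lemma 5.3, piece $1$ is a (weak) Pareto slice if and only if the system has a binary solution.

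ii. Given an integer system $Cu+C'v\leqq e$, it is $\Sigma_2^{\mathrm P}$-hard to decide whether some $u\in\{0,1\}^n$ admits no solution $v\in\{0,1\}^{n'}$. This follows from [18] by writing clauses as inequalities.

Keep piece $0$, and let piece $1$ be the image of all of $\Pi_n$. For piece $2$, take a copy of $\Pi_{n+n'}$ on the concatenated vector $(u,v)$, with functions $\tilde s$ and $\tilde t$. Impose $Cu+C'v\leqq e$ and

$$g_1=\tilde s-\tilde t^{\,2}\le0.$$

The Hessian of $g_1$ has one negative eigenvalue. The constraint forces $(u,v)$ to be binary, and it holds when the variables of this piece are zero. Give piece $2$ the convex objectives $(-t(u)-\frac12,\ t(u)^2-\frac12)$.

As in part i, the only candidates on piece $1$ are the points $(-t(\bar u),t(\bar u)^2)$ with $\bar u$ binary, and only piece $2$ can dominate them. On binary vectors, $t$ is injective and takes nonnegative integer values. Hence an outcome of piece $2$ dominates this candidate if and only if $u=\bar u$, and the domination is then strict. Thus piece $1$ is a (weak) Pareto slice if and only if some $\bar u$ admits no $v$.

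iii. Use the same construction, but declare $u,v$ in piece $2$ to be integer variables and omit $g_1$.

iv. It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $x=1$, $x+x'=x''$, and $xx'=1$ has a solution with all variables in $[\frac12,2]$; see [1]. We may assume that a product equation occurs.

The equation $xx'=1$ is equivalent to $\ell^2-\ell'^2+4\ell'=8$, where $\ell=x+x'$ and $\ell'=x-x'+2$ lie in $[0,4]$. Replace each square $\ell_j^2$ by a variable $v_j\in[0,16]$. This gives a polytope, and the system is solvable if and only if the polytope has a point with $v_j=\ell_j^2$ for all $j$.

The main piece is this polytope, with three objectives $(\ell_j^2-v_j,\,-\ell_j,\,v_j)$ for each $j$. All its objective values exceed $-17$. For each $j$, add two pieces whose coordinates all equal $-17$, with the following exceptions:

- The first is a single point, with $0$ in the first coordinate of the $j$th triple.
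- The second has $(-\tau,\tau^2)$, for $0\le\tau\le5$, in the last two coordinates of that triple.

The first strictly dominates an outcome of the main piece exactly when $v_j<\ell_j^2$. The second does so exactly when $v_j>\ell_j^2$. So a weak Pareto point of the main piece solves the system.

Conversely, the outcome of a solution is not strictly dominated by any added piece. It is not strictly dominated within the main piece either, since increasing $\ell_j$ and decreasing $v_j$ increases $\ell_j^2-v_j$. □

In parts i, ii, and iv, the number of slices is polynomially bounded. A listing algorithm with running time polynomial in $L$ and $K$ would therefore solve these decision problems in polynomial time. Moreover, an MILP solver can be simulated in polynomial time with an NP oracle. We conclude the following about Theorem 4.1 ii.

- The solver cannot be dispensed with unless $\mathrm P=\mathrm{NP}$.
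- Convexity of the constraints cannot be dropped unless $\Sigma_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.
- The number of objectives cannot be left unbounded unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$.

Finally, by part iii, even a single given slice cannot be tested with an MILP solver in time polynomial in $L$ alone, unless $\Sigma_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.

## 6 Conclusion

For compact problems with convex slices, the weak Pareto slices can be identified exactly with one leap per slice and one final leap, for any number of objectives. For bounded rational convex quadratic data with a fixed number of objectives and quadratic constraints, each leap is an MILP of size polynomial in the input and the output. The same is true for Pareto slices, and common Pareto points of given slices can be computed exactly. The main tool is a description of both a slice and its complement by certificates that involve a fixed number of real variables.

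Two questions remain. The first is computational. The tolerances of Proposition 3.7 are worst-case values, and the program of Proposition 3.9 comes from a general circuit encoding. It would be useful to have tolerances adapted to the instance and a direct formulation for Pareto slices. The second is whether Theorem 4.1 ii extends to an unbounded number of convex quadratic constraints, a case that neither our algorithms nor our lower bounds settle.
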